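# The Exact Worst-Case Price of Reusing One Conflict Scorer Across Risk Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Certified class registration can learn one conflict scorer for many registrations and meet a new risk level by changing only its thresholds. For a single registration, the Neyman–Pearson lemma says that this need not cost any utility. We determine the worst-case cost when the scorer is shared. Calibration is exact, scorers are unrestricted and may use per-query noise, and the benchmark at each level is the best shared scorer for that level. If the largest and smallest levels have ratio $R$, the unavoidable loss factor is exactly the root $\rho>1$ of $\rho^2=R^{1+1/\rho}$, which is about $\sqrt R$. Randomized thresholds reduce it to $\sqrt R$, drawing a random scorer for each registration reduces it to $1+\ln R$, and the two together give $1+\frac14\ln R$. All four constants are sharp as the levels tend to zero. We also show that a scorer built from $r$ independent old-class examples loses a worst-case factor of order $1+\ln_+(1/(r\epsilon_0))$ over the levels $[\epsilon_0,1]$, however many new-class examples it sees.

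## 1 Introduction

A recognition system that admits new classes must decide how often they may capture old queries. That tolerance can change long after the arbitration model was trained.

Anonymous (2026) propose a design suited to this situation. Their method CCPL trains one conflict scorer across registrations, without reference to the risk level $\epsilon$. Each registration then calibrates a threshold that certifies an old-to-new violation rate of at most $\epsilon$. They reuse the frozen scorer from $\epsilon=1\%$ to $5\%$ and find that it beats their registration-specific scorer throughout (their §6 and Appendix I.6). We ask how far any such design can be improved: how much utility must be lost because the ranking is fixed before the risk level?

For one registration, nothing need be lost, since the likelihood ratio is optimal at every level. Sharing the scorer changes this. Section 7 gives two registrations on two feature values for which every thresholded scorer retains less than half of the attainable utility at either 1% or 5%. The comparison is with another *shared* scorer, so the loss comes on top of the cost of sharing. More data, more capacity or a different training objective cannot remove it.

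**Contributions.** Our results concern exact calibration and the worst case over populations of registrations (§3).

**(1)** We determine the price of reusing one scorer over a range of levels with ratio $R$. It is $\rho_R=\sqrt R+\frac12\ln R+o(1)$ (§4; Appendices A–B).

**(2)** We determine the price under two kinds of randomization and under their combination. One construction gives all four lower bounds, for sufficiently small risk levels (§4–§5).

**(3)** We show that a bounded price over $[\epsilon_0,1]$ is possible exactly when the scorer sees at least on the order of $1/\epsilon_0$ old examples from the current registration (§6; Appendix C).

## 2 Related Work

**Risk control and optimal ranking.** For one pair of distributions, likelihood-ratio tests are optimal at all levels (Neyman & Pearson, 1933). Order statistics give finite-sample thresholds for any fixed scorer (Tong et al., 2018), and Anonymous (2026) prove such a guarantee for class-stratified frames. Randomizing between thresholds attains the convex hull of the ROC curve (Provost & Fawcett, 2001). Partial-AUC methods target a range of levels within a restricted model class (Narasimhan & Agarwal, 2013). Our lower bounds impose no model restriction.

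It is known that one ranking can fail to be optimal for several binary problems at once. This has been studied for ordinal labels (Clémençon et al., 2013) and multiple labels (Lukasik et al., 2025). Xue et al. (2026) measure the cost of sharing a threshold across tasks. Here each task has its own threshold, utility is averaged over tasks, and the conflict is between risk levels. We know of no earlier bound on its cost.

**Optimization with an unknown parameter.** Incremental maximization seeks one ordering that is good for every budget (Bernstein et al., 2022). Our orderings face a different cost measure in each registration. Square-root deterministic ratios and logarithmic randomized ratios are familiar from online search and booking (El-Yaniv et al., 2001; Ball & Queyranne, 2009), and our elementary $\sqrt R$ and $1+\ln R$ upper bounds use the same balancing ideas. The dyadic martingale estimate in Appendix B comes from selective prediction (Drucker, 2013; Qiao & Valiant, 2019).

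## 3 Problem Setting

A *population* is a distribution over registrations $e$. Each registration has two measures on a common feature space, both depending measurably on $e$:

- $P_e$ is the law of the conflict features of an old query.
- $Q_e(B)$ is the probability that a new query is a correct candidate win with features in $B$.

Old queries that raise no conflict sit at a point $\bot$, which has no $Q_e$ mass and can be ranked last.

**Scorers and recalibration.** A *scorer* $q$ is a measurable real function of the features and of independent uniform noise drawn for each query. A registration retains a candidate with probability $\varphi(q)$, where $\varphi:\mathbb R\to[0,1]$ is nondecreasing.

Recalibration is *hard* if $\varphi$ must take values in $\{0,1\}$, as in CCPL. The retained set is then an *upper set*: with any point, it contains all points that score at least as high. Recalibration is *soft* if every nondecreasing $\varphi$ is allowed, which amounts to a random threshold for each query.

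**Risk contract.** In either regime, define

$$U(q,\epsilon)=\mathbb E_e\,\sup\Big\{\int\varphi(q)\,dQ_e:\ \int\varphi(q)\,dP_e\le\epsilon\Big\},\qquad \mathrm{OPT}(\epsilon)=\sup_q U(q,\epsilon),$$

where the integrals include the noise. In the hard regime, the inner supremum is attained by the largest upper set of risk at most $\epsilon$. We exclude the trivial case $\mathrm{OPT}\equiv0$.

This definition grants exact calibration. Any finite-sample procedure earns at most $U(q,\epsilon)$ on the event that its threshold meets the risk target.

**Price.** A *single* policy uses one scorer. A *mixed* policy draws a scorer from a finite list once per registration, independently of $e$ and $\epsilon$, and its utility is averaged over the draw. The *price* of a policy on $[\epsilon_0,\epsilon_1]$ is

$$\sup_{\epsilon_0\le\epsilon\le\epsilon_1}\frac{\mathrm{OPT}(\epsilon)}{U(\text{policy},\epsilon)}.$$

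## 4 The Price of Reusing a Scorer

The function $c\mapsto c^{2c/(c+1)}$ increases from $1$ to $\infty$ on $[1,\infty)$. For each $R>1$ there is therefore a unique $\rho_R>1$ with

$$\rho_R^2=R^{1+1/\rho_R}.\tag{1}$$

Writing $\rho_R=\sqrt R\,\exp(\ln R/(2\rho_R))$ gives $\rho_R=\sqrt R+\frac12\ln R+o(1)$ as $R\to\infty$.

| Recalibration | Single policy | Mixed policy |
|---|---|---|
| Hard | $\rho_R$ (2.94) | $1+\ln R$ (2.61) |
| Soft | $\sqrt R$ (2.24) | $1+\frac14\ln R$ (1.40) |

Table 1: **Exact worst-case prices.** Values for $R=5$ are in parentheses. CCPL belongs to the upper-left class.

**Theorem 1 (Exact prices).** *Fix $R>1$ and one of the four classes in Table 1. Let $C_R$ be its entry, and let $\epsilon_1=R\epsilon_0\le1$.*

*(a) For every $\epsilon_0$ and every population, the infimum of the price over the class is at most $C_R$.*

*(b) For every $\gamma>0$ and all sufficiently small $\epsilon_0$, there is a population with finitely many registrations and feature values on which every policy in the class has price at least $C_R-\gamma$.*

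Appendix A proves (a), and Appendix B proves (b). The proofs also cover a system that stores $M$ scorers and chooses among them according to $\epsilon$ alone. Under soft recalibration, its exact worst-case price is $R^{1/(2M)}$.

## 5 What Determines the Price?

**Variation in the old distribution.** If $P_e$ does not depend on $e$, hard recalibration selects the same set in every registration. The Neyman–Pearson lemma, applied to the average of the $Q_e$, then gives price 1. The loss arises when a region that is cheap to retain in one registration is expensive in another.

**Adapting a scorer to stricter levels.** Suppose that $q$ has utility $u$ at level $s$. Keep each query with probability $p$ and send the others to the bottom of the ranking. This *thinning* gives utility $pu$ at level $ps$.

Soft recalibration can choose $p$ after seeing $\epsilon$. It therefore earns at least $u\min(1,\epsilon/s)$ at every level.

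Under hard recalibration, the thinning must be built into the scorer. One scorer can still combine many values of $p$ if it thins its highest scores most heavily. For any probability measure $\pi$ on $[0,1]$, this earns at least $u\,h_{s,\pi}(\epsilon)$, where

$$h_{s,\pi}(\epsilon)=\int p\,\mathbf 1\{ps\le\epsilon\}\,\pi(dp).\tag{2}$$

**These adaptations are best possible.** We construct populations made of groups, each with a prescribed weight and level. Any scorer serves at most one group, and within that group it cannot improve on the two profiles above, apart from an arbitrarily small error. Each entry of Table 1 then reduces to a one-dimensional extremal problem.

## 6 Scorers That See Old Examples

Since the loss comes from variation in $P_e$, it is natural to let the scorer inspect the current registration. A *context policy* builds its scorer from $r\ge1$ independent draws from $P_e$, full knowledge of $Q_e$, and its own randomness. It does not see $\epsilon$. The benchmark $\mathrm{OPT}$ is unchanged. Write $\ln_+=\max(\ln,0)$.

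**Theorem 2 (Price with old examples).** *Consider hard recalibration on $[\epsilon_0,1]$.*

*(a) For every population, the infimum of the price over context policies is at most $129+\ln_+(8/(r\epsilon_0))$. The policies need not use $Q_e$.*

*(b) If an integer $m\ge2$ satisfies $m^6\,4^{m-1}r\epsilon_0\le1$, there is a finite population on which every context policy has price at least $m/8$.*

*Consequently, the worst-case price is $\Theta\big(1+\ln_+(1/(r\epsilon_0))\big)$, with absolute constants.*

The binomial certificate of Anonymous (2026) needs on the order of $1/\epsilon_0$ old examples. Theorem 2 shows that a ranking within a constant factor of optimal at all levels needs as many in the worst case. Appendix C gives the proof.

## 7 An Example at Practical Risk Levels

Take two feature values $A$ and $B$, two registrations, and hard recalibration.

| Registration | Probability | New queries | Old queries |
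|---|---|---|---|
| 1 | $w$ | all at $A$ | all at $B$ |
| 2 | $1-w$ | all at $B$ | mass $\theta$ at $B$, the rest at $A$ |

**Every scorer loses.** Set $\theta=\epsilon_1<1$ and $w/(1-w)=R^{-1/2}$. Ranking $A$ first shows that $\mathrm{OPT}(\epsilon_0)\ge w$. Ranking $B$ first shows that $\mathrm{OPT}(\epsilon_1)\ge1-w$.

Fix a scorer. Let $H_1$ be the set retained by registration 1 at $\epsilon_0$, and $H_2$ the set retained by registration 2 at $\epsilon_1$. These sets are nested.

- If $H_1\subseteq H_2$, then $H_1$ contains at most a fraction $\epsilon_1/(1-\epsilon_1)$ of $A$. Registration 2 earns at most $1/R$ at $\epsilon_0$. Hence $U(q,\epsilon_0)\le w\epsilon_1/(1-\epsilon_1)+(1-w)/R$.
- If $H_2\subseteq H_1$, then $H_2$ contains at most a fraction $\epsilon_0$ of $B$. Hence $U(q,\epsilon_1)\le w+(1-w)\epsilon_0$.

In both cases the price is at least

$$\Big(R^{-1/2}+\frac{\epsilon_1}{1-\epsilon_1}\Big)^{-1}.$$

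On $[1\%,5\%]$ this exceeds 2.

**Pairwise training can lose more.** Now set $w=1/4$ and $\theta=1/2$. With $d=q(B)-q(A)$, the pairwise logistic objective of CCPL is

$$\tfrac14\ln(1+e^{d})+\tfrac38\ln(1+e^{-d})+\text{constant}.$$

Its minimizer is $d=\ln(3/2)>0$. Even with random tie-breaking, that scorer earns only $3\epsilon/2$ for $\epsilon\le1/2$, whereas $\mathrm{OPT}(\epsilon)\ge1/4$. Its price is at least $1/(6\epsilon_0)$, so the pairwise objective does not attain the bound in Theorem 1(a).

## 8 Limitations

These are worst-case results. They do not contradict the certificate or the empirical comparisons of Anonymous (2026), and they do not measure the price on those benchmarks.

The construction behind Theorem 1(b) needs extremely small risk levels. On $[1\%,5\%]$ we show only that the worst-case price of one hard-thresholded scorer lies between 2 and 2.95. The constants in Theorem 2 are not sharp. Our upper bounds start from near-optimal level-specific scorers, and we do not study the cost of learning them.

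## 9 Conclusion

Recalibration keeps a shared scorer valid at every risk level, but it cannot keep it near-optimal. Under exact calibration, the worst-case loss grows as the square root of the ratio of levels. Drawing the scorer at random makes the loss logarithmic, and enough old examples from the current registration make it bounded.

## A Upper Bounds

### A.1 Thinning within one scorer

**Proposition A.1.** *Under hard recalibration, fix a scorer $q$, a level $s$, and a probability measure $\pi$ on $[0,1]$. There is a scorer $q'$ with $U(q',\epsilon)\ge U(q,s)\,h_{s,\pi}(\epsilon)$ for all $\epsilon$.*

*Proof.* Assume $u=U(q,s)>0$. Let $H_e$ be the set retained at level $s$, and define a probability measure on scores by

$$\mu(B)=u^{-1}\,\mathbb E_e\,Q_e\big(H_e\cap\{q\in B\}\big).$$

With fresh uniform noise $\xi$, put $y=\mu((-\infty,q))+\xi\,\mu(\{q\})$. When $q$ has law $\mu$, the variable $y$ is uniform on $[0,1]$. This is the distributional transform (Rüschendorf, 2009). Both $q$ and $y$ are nondecreasing functions of $q+y$.

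Choose a nonincreasing function $p:[0,1]\to[0,1]$ that maps the uniform law to $\pi$. Keep a query with probability $p(y)$. Set $q'=\exp(q+y)$ for kept queries and $q'=0$ for the others.

At level $\epsilon$, retain the kept queries that lie in $H_e$ and satisfy $p(y)\le\epsilon/s$. They form an upper set for $q'$. Its risk is at most $(\epsilon/s)P_e(H_e)\le\epsilon$, and its average utility is

$$u\int_0^1p(y)\,\mathbf 1\{p(y)s\le\epsilon\}\,dy=u\,h_{s,\pi}(\epsilon).\qquad\square$$

In both regimes, $\mathrm{OPT}$ is nondecreasing and

$$\mathrm{OPT}(\epsilon)\ge(\epsilon/s)\,\mathrm{OPT}(s)\qquad(\epsilon\le s).\tag{3}$$

In the hard regime, take $\pi$ to be a point mass at $\epsilon/s$. In the soft regime, multiply $\varphi$ by $\epsilon/s$. In particular, $\mathrm{OPT}$ is positive and continuous on $(0,1]$.

### A.2 Proof of Theorem 1(a)

Here and in Appendix B, we measure levels in units of $\epsilon_0$, so that they range over $[1,R]$. Let $f(x)=\mathrm{OPT}(x)/\mathrm{OPT}(R)$. Then $f$ is nondecreasing, $f(x)/x$ is nonincreasing, and $f(R)=1$.

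We argue as if each level $s$ had an optimal scorer $q_s$ and mixtures could be continuous. Near-optimal scorers lose a factor arbitrarily close to 1. By (3), so does rounding $s$ down to a fine geometric grid.

For $s\in[1,R]$, define the positive linear functional

$$\Lambda_s(g)=g(R)+s\int_1^s\frac{g(x)}{x^2}\,dx.\tag{4}$$

**Hard recalibration, single policy.** Fix $s$. Let $G$ be the distribution function equal to $0$ below $1$, to $f$ on $[1,s)$, and to $1$ from $s$ onward. By Fubini's theorem,

$$\int\frac sx\,dG(x)=s\int_1^\infty\frac{G(x)}{x^2}\,dx=\Lambda_s(f).$$

Let $\pi$ be the law of $x/s$ under the probability measure $(s/x)\,dG(x)/\Lambda_s(f)$. Then $h_{s,\pi}=G/\Lambda_s(f)\ge f/\Lambda_s(f)$ on $[1,R]$. Applying Proposition A.1 to $q_s$ and minimizing over $s$ gives price at most

$$c=\min_{1\le s\le R}\frac{\Lambda_s(f)}{f(s)}\ \ge 1.$$

To bound $c$, put $I(s)=\int_1^sf(x)x^{-2}\,dx$. Since $cf(s)\le1+sI(s)$,

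$$\big(s^{-1/c}I(s)\big)'\le\frac1c\,s^{-2-1/c}.$$

Integrating from $1$ to $R$ gives $R\,I(R)\le(R^{1+1/c}-1)/(c+1)$. Taking $s=R$ in the definition of $c$ gives $c-1\le R\,I(R)$. Hence $c^2\le R^{1+1/c}$, which means $c\le\rho_R$.

**Hard recalibration, mixed policy.** Let $\sigma$ consist of a unit atom at $1$ and the measure $df/f$ on $(1,R]$. Its mass is $Z=1+\ln(1/f(1))\le1+\ln R$. Draw $s$ from $\sigma/Z$ and use $q_s$. At level $x$, the normalized utility is at least

$$Z^{-1}\int_{[1,x]}f\,d\sigma=f(x)/Z.$$

**Soft recalibration, single policy.** At level $x$, the scorer $q_s$ earns at least a fraction

$$K(s,x)=\frac{f(s)\min(1,x/s)}{f(x)}$$

of the optimum. Choose $s=1/f(1)\in[1,R]$. For $x\ge s$ we have $f(x)\le1$, and for $x\le s$ we have $f(x)\le xf(1)=x/s$. In both cases

$$K(s,x)\ge f(s)\ge\max(1/s,\ s/R)\ge R^{-1/2}.$$

With $M$ stored scorers, apply this to $M$ subranges of ratio $R^{1/M}$.

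**Soft recalibration, mixed policy.** The kernel $K$ is continuous on a compact square. The minimax theorem (Sion, 1958) therefore gives

$$\max_\sigma\min_x\int K(s,x)\,\sigma(ds)=\min_\nu\max_s\int K(s,x)\,\nu(dx),$$

where $\sigma$ and $\nu$ range over probability measures on $[1,R]$. Fix $\nu$, and let $v$ be the inner maximum on the right. We must show that $1/v\le1+\frac14\ln R$.

Put $\omega(dx)=\nu(dx)/f(x)$ and $F(s)=\int\min(s,x)\,\omega(dx)$. Then $f(s)F(s)/s\le v$ on $[1,R]$, so

$$1=\int f\,d\omega\le v\int\frac{s}{F(s)}\,\omega(ds).$$

Define $a(s)=s\,\omega((s,\infty))/F(s)\in[0,1]$. It equals $1$ for $0<s<1$ and $0$ for $s\ge R$. The function $s/F(s)$ is locally Lipschitz, and $F'(s)=\omega((s,\infty))$ almost everywhere. The product rule gives

$$da=a(1-a)\frac{ds}s-\frac{s}{F(s)}\,\omega(ds).$$

Integrating,

$$\int\frac{s}{F(s)}\,\omega(ds)=1+\int_1^Ra(1-a)\frac{ds}s\le1+\tfrac14\ln R.\qquad\square$$

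## B Lower Bounds

### B.1 Guarded cells

Our populations have finitely many feature values, which we call *cells*. Together with the scorer's noise, each cell is a copy of $[0,1]$ with Lebesgue measure. Each cell is assigned a set of other cells as its *guards*.

Fix a scorer and $\eta>0$. A point of cell $c$ is *clear* if, in every guard of $c$, the points scoring at least as high have measure at most $\eta$. Let $g_c$ be the measure of the clear points of $c$.

**Lemma B.1.**

*(i) If $c'$ guards $c$, the points of $c'$ that score at least as high as some clear point of $c$ have measure at most $\eta$.*

*(ii) If $c$ and $c'$ guard each other, then $\min(g_c,g_{c'})\le\eta$.*

*Proof.* The set in (i) is a nested union of upper sets, each of measure at most $\eta$. A countable subfamily has the same union, which proves (i).

For (ii), suppose $g_{c'}>\eta$. By (i), some clear point of $c'$ scores strictly below every clear point of $c$. Since that point is clear and $c$ guards $c'$, we get $g_c\le\eta$. $\square$

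### B.2 Populations on which thinning is optimal

**Proposition B.2.** *Fix levels $s_1,\dots,s_m\in[1,R]$, positive weights $w_1,\dots,w_m$ summing to 1, and $\delta>0$. For all sufficiently small $\epsilon_0$, there is a finite population with the following properties.*

*(i) In both regimes, $\mathrm{OPT}(x)\ge w_j$ whenever $x\ge s_j$.*

*(ii) For every scorer $q$, there are an index $j$ and a probability measure $\pi$ on $[0,1]$ such that, for all $x\in[1,R]$,*

$$U_{\rm hard}(q,x)\le w_j\,h_{s_j,\pi}(x)+\delta,\qquad U_{\rm soft}(q,x)\le w_j\min(1,x/s_j)+\delta.$$

*Proof.* **Construction.** Let $k\ge1$, $n=2^k$ and $b=1/(2mn)$, and assume $\epsilon_1\le1/2$. The cells are $\bot$ and the pairs $(j,t)$ with $1\le j\le m$ and $1\le t\le n$. We call $j$ the *group*. The guards of $(j,t)$ are the cells $(j,t')$ with $t'<t$ and all cells of the other groups.

Draw a registration as follows.

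1. Choose group $j$ with probability $w_j$.
2. Choose $\ell$ uniformly from $\{0,\dots,k-1\}$. Divide $\{1,\dots,n\}$ into $2^\ell$ equal consecutive blocks and choose one uniformly. Call its lower half $I$ and its upper half $I'$.
3. Choose $t$ uniformly from $I$.

The measure $Q_e$ is a unit mass on $(j,t)$. The measure $P_e$ spreads mass $s_j\epsilon_0$ evenly over the cells $(j,t')$ with $t'\in I'$. It also puts mass $b$ on each guard of $(j,t)$, and the remainder on $\bot$.

For (i), score $(j,t')$ by $t'$ and every cell outside group $j$ by $0$. A registration in group $j$ can retain all scores at least $t$, with risk $s_j\epsilon_0$ and utility 1.

**At most one group is served.** Fix $q$ and take $\eta=\sqrt{\epsilon_1}/b$. Call an upper set $H$ *small* for $e$ if $P_e(H)\le\sqrt{\epsilon_1}$. A small set contains at most a fraction $\eta$ of each guard of $(j,t)$. All its points in $(j,t)$ are therefore clear, so

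$$Q_e(H)\le g_{(j,t)}.\tag{5}$$

Cells in different groups guard each other. By Lemma B.1(ii), there is a group $j$ such that $g_c\le\eta$ for every cell $c$ of the other groups. In those groups, small sets have utility at most $\eta$.

**Within that group, utility forces risk.** Fix this $j$ and write $s=s_j$ and $g_t=g_{(j,t)}$. Let $\bar g$ and $p$ be the averages of $g$ over $I$ and $I'$, respectively.

The cell $(j,t)$ guards every $(j,t')$ with $t'\in I'$. By Lemma B.1(i), all points of $(j,t)$ outside a set of measure at most $n\eta$ score below every clear point of those cells. If $Q_e(H)>n\eta$, then $H$ contains such a point and hence all those clear points. This forces $P_e(H)\ge ps\epsilon_0$. Together with (5), every small set satisfies

$$Q_e(H)\le n\eta+g_t\,\mathbf 1\{ps\epsilon_0\le P_e(H)\}.\tag{6}$$

**The two halves have nearly equal averages.** Choose an index uniformly from $\{1,\dots,n\}$. Let $M_\ell$ be the average of $g$ over the depth-$\ell$ block containing it. Then $M_0,\dots,M_k$ is a martingale in $[0,1]$, so its expected squared increments sum to at most $1/4$. On a block with halves $I$ and $I'$, the increment has absolute value $|\bar g-p|/2$. Averaging over $\ell$ and applying Cauchy–Schwarz gives

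$$\mathbb E|\bar g-p|\le k^{-1/2}.\tag{7}$$

**Hard recalibration.** Let $\pi$ be the law of $p$ within group $j$. A set retained at level $x\le R$ is small. Averaging (6) over $t\in I$ replaces $g_t$ by $\bar g$. By (7),

$$U_{\rm hard}(q,x)\le w_j\,\mathbb E\big[p\,\mathbf 1\{ps\le x\}\big]+n\eta+k^{-1/2}.$$

**Soft recalibration.** Write $\varphi(q)=\int_0^1\mathbf 1_{H_v}\,dv$ with $H_v=\{\varphi(q)>v\}$. These are upper sets, and $\int_0^1P_e(H_v)\,dv\le x\epsilon_0$. Markov's inequality gives two bounds:

- The values $v$ for which $H_v$ is not small have measure at most $\sqrt{\epsilon_1}$.
- The values $v$ with $P_e(H_v)\ge ps\epsilon_0$ have measure at most $\min(1,x/(ps))$, read as 1 when $p=0$.

Integrate (6) over $v$, average over $t$, and use (7). Since $p\min(1,x/(ps))\le\min(1,x/s)$,

$$U_{\rm soft}(q,x)\le w_j\min(1,x/s)+\sqrt{\epsilon_1}+n\eta+k^{-1/2}.$$

Both error terms are at most $(2mn^2+1)\sqrt{\epsilon_1}+k^{-1/2}$. Choose $k$ large and then $\epsilon_0$ small. $\square$

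### B.3 Proof of Theorem 1(b)

We first note that the functional (4) satisfies

$$\Lambda_s(h_{s,\pi})=\int\frac{ps}{\max(1,ps)}\,\pi(dp)\le1,\qquad\Lambda_s(1)=s\le R.\tag{8}$$

Below, $C$ denotes the price of an arbitrary policy in the class. A *grid* consists of the levels $s_j=\lambda^j$ for $0\le j\le N$, where $\lambda=R^{1/N}$.

**Hard recalibration, single policy.** Write $\rho=\rho_R$ and set

$$f(x)=\frac{\rho+x^{1+1/\rho}}{\rho(\rho+1)}.$$

Then $f(1)=1/\rho$, and $f(R)=1$ by (1). Direct integration gives

$$\Lambda_s(f)=1+\frac{s^{1+1/\rho}-1}{\rho+1}=\rho f(s)\qquad(1\le s\le R).$$

Apply Proposition B.2 on a grid with weights $w_j=\kappa f(s_j)$, where $\kappa$ normalizes their sum. Since $f(\lambda x)\le\lambda^2f(x)$, we have $\mathrm{OPT}\ge\kappa f/\lambda^2$ on $[1,R]$. For the level $s$ and the measure $\pi$ associated with the scorer,

$$\frac{\kappa f(x)}{\lambda^2C}\le\kappa f(s)\,h_{s,\pi}(x)+\delta\qquad(1\le x\le R).$$

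Apply $\Lambda_s$, use (8), and divide by $\kappa f(s)\ge\kappa/\rho$:

$$\frac{\rho}{\lambda^2C}\le1+\frac{\delta R\rho}{\kappa}.$$

Taking $N$ large and then $\delta$ small gives $C\ge\rho-\gamma$.

**Hard recalibration, mixed policy.** Use one group, at level $R$. By (3), $\mathrm{OPT}(x)\ge x/R$. By (8), every scorer satisfies $\Lambda_R(U(q,\cdot))\le1+\delta R$, and by linearity so does every mixture. Since $\Lambda_R(x/R)=1+\ln R$,

$$C\ge\frac{1+\ln R}{1+\delta R}.$$

Now take $\delta$ small.

**Soft recalibration, single policy.** We treat $M$ stored scorers, of which the theorem is the case $M=1$. Use the grid with $N=M$ and weights $w_j=\kappa\sqrt{s_j}$. There are $M+1$ groups, so some group $i$ is associated with none of the scorers. For $j\ne i$,

$$w_j\min(1,s_i/s_j)=w_i\,R^{-|i-j|/(2M)}.$$

At level $s_i$, each scorer therefore earns at most $w_iR^{-1/(2M)}+\delta$, while $\mathrm{OPT}(s_i)\ge w_i$. Taking $\delta$ small gives $C\ge R^{1/(2M)}-\gamma$.

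**Soft recalibration, mixed policy.** Use a grid with weights $w_j=\kappa\sqrt{s_j}$, so that $\mathrm{OPT}(x)\ge\kappa\sqrt{x/\lambda}$. Let $\nu$ have density $1/(4x)$ on $[1,R]$ and an atom of mass $1/2$ at each endpoint. Its total mass is $Z=1+\frac14\ln R$. For every $s\in[1,R]$,

$$\int\min\Big(\sqrt{\tfrac xs},\sqrt{\tfrac sx}\Big)\,\nu(dx)=\tfrac12s^{-1/2}+\tfrac12\big(1-s^{-1/2}\big)+\tfrac12\big(1-\sqrt{s/R}\big)+\tfrac12\sqrt{s/R}=1.$$

By Proposition B.2, every scorer, and hence every mixture, satisfies

$$\int\frac{U(x)}{\kappa\sqrt x}\,\nu(dx)\le1+\frac{\delta Z}\kappa.$$

For a policy of price $C$, the left side is at least $Z/(C\sqrt\lambda)$. Taking $N$ large and then $\delta$ small gives $C\ge Z-\gamma$. $\square$

## C Proof of Theorem 2

Levels are in their original units in this appendix.

### C.1 Upper bound

For each $i\ge0$ with $2^i\le r$, let $s_i=2^i/(4r)$ and choose a near-optimal scorer $q_i$ for level $s_i$. Let $A_i$ be the set on which $q_i$ strictly exceeds the $2^i$-th largest of its $r$ context scores. Among $r+1$ exchangeable scores, at most $2^i$ strictly exceed the $2^i$-th largest of the others. Hence

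$$\mathbb E\,P_e(A_i)\le\frac{2^i}{r+1}.$$

Rank a query by the smallest $i$ for which it lies in $A_i$, with smaller indices first. Queries in no $A_i$ come last. Each $A_0\cup\dots\cup A_i$ is then an upper set, with expected risk below $2^{i+1}/r=8s_i$.

For $8/r\le\epsilon\le1$, choose $i$ with $32s_i\le\epsilon<64s_i$. Fix $e$, and let $H_e$ be the set retained by $q_i$ at level $s_i$. By Markov's inequality, each of the following has probability at least $3/4$:

- The union $A_0\cup\dots\cup A_i$ has risk at most $32s_i$.
- Fewer than $2^i$ context examples lie in $H_e$, which implies $H_e\subseteq A_i$.

The policy therefore earns at least $U(q_i,s_i)/2$. By (3), $\mathrm{OPT}(s_i)\ge\mathrm{OPT}(\epsilon)/64$. The infimum of the price on $[8/r,1]$ is thus at most 128.

If $\epsilon_0<8/r$, Theorem 1(a) gives mixed policies for $[\epsilon_0,\min(1,8/r)]$ whose prices have infimum at most $1+\ln(8/(r\epsilon_0))$. Choosing between the two policies with probabilities proportional to their price bounds adds those bounds. This proves (a).

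### C.2 Lower bound

Use cells $1,\dots,m$ and $\bot$. Put $s_j=4^{j-1}\epsilon_0$, $\eta=m^{-4}$ and $b=s_m/\eta$. Registration $j$ has probability $w_j\propto2^j$. Its old distribution has mass $s_j$ on cell $j$, mass $b$ on every other numbered cell, and the remainder on $\bot$.

In every registration, $Q_e$ is uniform on the numbered cells, so it carries no information about $j$. Ranking cell $i$ first shows that $\mathrm{OPT}(s_i)\ge w_i/m$.

Fix a context policy. Let $a_{ij}$ be the fraction of cell $j$ that registration $j$ retains at level $s_i$. Whatever the context, $a_{ij}\le\min(1,4^{i-j})$, and the retained fractions of the other numbered cells sum to at most $s_i/b=4^{i-m}\eta$. Therefore

$$\sum_{i=1}^m\frac{m\,U(s_i)}{w_i}\le\sum_{i,j}2^{j-i}\,\mathbb E\,a_{ij}+4\eta.\tag{9}$$

We split the expectation according to the context.

*Some context example lies outside $\bot$.* This has probability at most $rmb\le1/m$. Since $2^{j-i}a_{ij}\le2^{-|i-j|}$, these contexts contribute at most 3 to the double sum.

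*All context examples lie at $\bot$.* Conditional on this event, the scorer has the same law in every registration. It suffices to bound the double sum for one fixed scorer.

Let the numbered cells all guard one another. Every point of cell $j$ that registration $j$ retains at a level $s_i$ is clear, because $s_i/b\le\eta$. By Lemma B.1(ii), all but at most one index $j$ satisfy $a_{ij}\le\eta$ for every $i$. The exceptional index contributes at most $\sum_i2^{-|i-j|}\le3$. Each other term is at most

$$2^{j-i}\min(\eta,4^{i-j})\le\sqrt\eta=m^{-2},$$

so those terms contribute at most 1 in total.

The right side of (9) is thus at most $7+4\eta<8$. For a policy of price $C$, the left side is at least $m/C$. This proves (b).

As $r\epsilon_0\to0$, the largest admissible $m$ is $(1+o(1))\log_4(1/(r\epsilon_0))$. The worst-case price is also always at least 1, as a single registration with $P_e=Q_e$ shows. Together with (a), these facts give the stated order. $\square$
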